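\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,booktabs,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\lop}{\lambda^{\mathrm{op}}}
\newcommand{\lone}{\lambda_{1\phi}}
\newcommand{\lthree}{\lambda_{3\phi}}
\newcommand{\Zp}{\mb Z^{\mathrm p}}
\newcommand{\Zz}{\mb Z^{\mathrm z}}
\newcommand{\Xp}{\mb X^{\mathrm p}}
\newcommand{\Xz}{\mb X^{\mathrm z}}

\begin{document}

\title{Sharp Limits of Three-Phase Fixed-Point Power Flow: Balanced Feeders Can Collapse Before Their Single-Phase Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent learning-based solver for multiphase AC optimal power flow differentiates through the last $M$ steps of the fixed-point (Z-bus) power flow iteration. The guarantees for this layer bound each phase voltage separately. We ask at what loading the layer really fails on a three-phase feeder. In symmetrical components the iteration has a monotone majorant. This gives a convergence certificate for arbitrary unbalanced feeders that is also necessary on a class of radial and meshed feeders. On a single line in that class it exceeds the Cui--Sun certificate by the factor $\sqrt\kappa$, where $\kappa$ is the ratio of zero- to positive-sequence impedance. For balanced feeders with a common impedance angle and $\kappa>1$, we prove that the limit lies strictly below the loadability of the single-phase equivalent, for every topology and every injection pattern. Under a nondegeneracy condition, almost every unbalance of size $\epsilon$ causes voltage collapse at distance $\Theta(\sqrt\epsilon)$ below this limit. Three-phase loadability therefore does not tend to the single-phase value as the unbalance vanishes. When the loads share the impedance angle, nondegeneracy is automatic and the ratio of the two loadabilities is at least $4\sqrt\kappa/(1+\sqrt\kappa)^2$, which is sharp.
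\end{abstract}

\section{Introduction}

The fixed-point iteration is a standard power flow solver for distribution feeders, and it now also serves as a layer of neural networks. Nguyen et al.~\cite{nguyen} train a surrogate for multiphase AC optimal power flow by backpropagating through the last $M$ iterations, extending~\cite{bolte}. Under an $\ell_\infty$ contraction assumption, they show that the resulting Jacobian error decays geometrically. Their measurements contain a pattern that this bound does not explain. On the 123-bus feeder, the mean error is multiplied by $0.145$, $0.080$, and $0.148$ as $M$ goes from 1 to 4, and the other two feeders tested alternate in the same way~\cite[Table~III]{nguyen}. What sets the true rate on a three-phase feeder, and what happens to the feeder when that rate reaches one?

Existing convergence theory gives sufficient conditions. The contraction argument of~\cite{wang} has multiphase versions~\cite{bazrafshan,bernstein}. Cui and Sun~\cite{cui} give a condition that dominates those of~\cite{wang,dnt}, and Li et al.~\cite{li} combine a solvability condition with voltage balance requirements. These results confine each phase voltage to its own disc. Symmetrical components are well established in power flow algorithms~\cite{abdel}, but we know of no convergence certificate built on them.

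A separate literature studies three-phase voltage stability, through continuation methods~\cite{zhang} and a polyphase $L$-index~\cite{kettner}. Closest in spirit to our work, Wang and Xu~\cite{wangxu} found additional power flow solutions in three-phase circuits, associated with displacement of the neutral. For a balanced feeder, however, it remains customary to compute loadability from the single-phase equivalent. We show that this can overestimate it by a fixed fraction, however small the unbalance.

Our contributions are as follows.
\begin{enumerate}
\item \underline{Sharp certificate:} We prove a comparison principle in symmetrical components. It certifies convergence of the iteration and of the $M$-step Jacobian on general feeders, and it is exact on a class that includes meshed and unbalanced ones (Theorems~\ref{thm:cert} and~\ref{thm:exact}).
\item \underline{Exact rate:} On balanced feeders, each iteration exchanges the zero and negative sequences. The rate is $\sqrt{|\kappa|}$ times the single-phase rate, with unequal odd and even steps (Proposition~\ref{prop:swap}).
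\item \underline{Loadability gap:} With a common impedance angle, the layer fails strictly before the single-phase nose. We characterize the failure point and bound the gap sharply (Theorem~\ref{thm:gap}).
\item \underline{Collapse under small unbalance:} A small unbalance turns this failure into a saddle-node bifurcation, whose location follows an explicit square-root law (Theorem~\ref{thm:fold}).
\end{enumerate}
Several of our tools are classical. Monotone iterations are known for single-phase power flow~\cite{dms}, and Lemma~\ref{lem:adj} reflects the energy function available at uniform $X/R$~\cite{dlc}. The normal form for threefold symmetry, and Koiter's square-root sensitivity to imperfections, are standard in bifurcation theory~\cite{gss,ikeda}.

\noindent\textbf{Notation}: Products, quotients, and powers of vectors are entrywise, as are moduli and inequalities. We write $\ol{(\cdot)}$ for the conjugate, $(\cdot)^*$ for the conjugate transpose, $\jmath=\sqrt{-1}$, and $\omega=e^{2\pi\jmath/3}$. The spectral radius of a real-linear map is $\rho(\cdot)$, and $\preceq$ is the semidefinite order.

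\section{Power Flow Formulation}

Fix a switch configuration. Let $\mb R=\mb Y_{LL}^{-1}$ be the inverse of the admittance matrix of the non-slack phase nodes. Let $\mb w$ be the no-load voltage, assumed to have no zero entry. The loads are wye-connected and consume the constant power $\lambda\bm\sigma$, where $\lambda\ge0$ and $\bm\sigma$ is complex, so generation is allowed. The layer iterates
\begin{equation}\label{eq:fp}
\mb v\ \mapsto\ \mb w-\lambda\mb R\,(\ol{\bm\sigma}/\ol{\mb v}),
\end{equation}
starting from $\mb w$. A \emph{solution} is a fixed point with no zero entry. The derivative of \eqref{eq:fp} is the conjugate-linear map
\[
\mb K\mb d=\lambda\mb R\diag(\ol{\bm\sigma}/\ol{\mb v}^2)\,\ol{\mb d}.
\]
A solution is \emph{regular} if $\mb I-\mb K$ is invertible, and \emph{attracting} if $\rho(\mb K)<1$.

Let $\mb J^{(1)}$ be the derivative of \eqref{eq:fp} with respect to the load. At a regular solution, the exact Jacobian is $\mb J=(\mb I-\mb K)^{-1}\mb J^{(1)}$ and the $M$-step Jacobian is $\mb J^{(M)}=\sum_{m<M}\mb K^m\mb J^{(1)}$. Hence
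\begin{equation}\label{eq:err}
\mb J-\mb J^{(M)}=\mb K^M\mb J .
\end{equation}
The \emph{operating branch} is the maximal continuous path of regular solutions $\mb v(\lambda)$, $0\le\lambda<\lop$, with $\mb v(0)=\mb w$. It is unique by the implicit function theorem. We call $\lop$ the \emph{loadability}.

\textbf{Symmetrical components.} Partition the phase nodes into cells, for example into buses or into single nodes. Label the nodes of cell $i$ by $\phi\in\mathbb Z/n_i$, and define
\begin{align*}
(\mb F\mb x)_{i\phi}&=\sum_{k\in\mathbb Z/n_i}x_{ik}e^{2\pi\jmath k\phi/n_i},\\
\mb h(\mb x)&=\mb F^{-1}\bigl(\mb 1/(\mb 1-\mb F\mb x)\bigr).
\end{align*}
The substitution $\mb v=\mb w\,(\mb 1-\mb F\mb x)$ turns \eqref{eq:fp} into
\begin{align}
\mb x\ &\mapsto\ \mb T(\mb x)\coloneqq\lambda\mb B\,\ol{\mb h(\mb x)},\label{eq:T}\\
\mb B&\coloneqq\mb F^{-1}\diag(\mb w)^{-1}\mb R\diag(\ol{\bm\sigma}/\ol{\mb w})\,\ol{\mb F},\nonumber
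\end{align}
started from $\mb x=\mb 0$. We also write $\mb K$ for the derivative of $\mb T$.

\textbf{Transposed feeders.} A feeder is \emph{transposed} if every bus has three phases, $w_{i\phi}=\omega^{-\phi}$, and
\[
\mb R=\Zp\otimes(\mb I_3-\bm\Pi)+\Zz\otimes\bm\Pi,\qquad \bm\Pi=\tfrac13\mb 1\mb 1^\top .
\]
Here $\Zp$ and $\Zz$ are the positive- and zero-sequence bus impedance matrices. We then take the buses as cells and write $\mb x=(\mb x_0,\mb x_1,\mb x_2)$. These are the positive-, zero-, and negative-sequence voltage drops, in that order. Expanding $\ol\sigma_{i\phi}=\sum_k\ell_{ik}\omega^{k\phi}$ gives
\begin{equation}\label{eq:seq}
\mb T_k(\mb x)=\lambda\mb Z^{(k)}\sum_{l\in\mathbb Z/3}\bm\ell_{k+l}\,\ol{\mb h_l(\mb x)},
\end{equation}
where $\mb Z^{(0)}=\mb Z^{(2)}=\Zp$ and $\mb Z^{(1)}=\Zz$.

\section{Main Results}

We begin with arbitrary feeders and then specialize to balanced and nearly balanced ones. All proofs are in the Appendix.

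\subsection{Monotone Majorant and Convergence Certificate}

The Fourier transform turns products into convolutions, so $\mb h$ has a power series with nonnegative coefficients. It converges on
\[
\mathcal D=\Bigl\{\mb y\ge\mb 0:\ \textstyle\sum_k y_{ik}<1\text{ for every cell }i\Bigr\}.
\]
The monotone map $\bm\Phi(\mb y)\coloneqq\lambda|\mb B|\,\mb h(\mb y)$ therefore majorizes $\mb T$.

\begin{theorem}[Certificate]\label{thm:cert}
For any feeder and any choice of cells, suppose that
\begin{equation}\label{eq:cert}
\lambda|\mb B|\,\mb h(\mb y)<\mb y\quad\text{for some }\mb y\in\mathcal D .
\end{equation}
Then $\lambda<\lop$, and the iteration converges geometrically to the operating solution. That solution satisfies $|\mb x|\le\mb y_\star\coloneqq\lim_t\bm\Phi^{\circ t}(\mb 0)$. The matrix $\mb H=\bm\Phi'(\mb y_\star)$ has $\rho(\mb H)<1$, and $|\mb K^M\mb d|\le\mb H^M|\mb d|$ for all $\mb d$ and $M$.
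\end{theorem}

By \eqref{eq:err}, the last inequality bounds the error of the $M$-step Jacobian. With single-node cells and $\mb y=\frac12\mb 1$, condition \eqref{eq:cert} becomes the no-load condition $4\lambda\|\mb B\|_\infty<1$ of~\cite{wang,bernstein}. With three-node cells it can be exact on coupled three-phase feeders.

\begin{theorem}[Exactness]\label{thm:exact}
Suppose that $\mb B$ is real and nonnegative. Then \eqref{eq:cert} holds if and only if $\lambda<\lop$. Suppose also that $\mb B\mb h(\mb 0)>\mb 0$ and that $\mb B$ has no zero column. Then, for $\lambda>\lop$, some iterate has $v_{i0}/w_{i0}\le0$ in some cell $i$.
\end{theorem}

For an example, take a transposed feeder without shunts whose sequence line impedances all have angle $\psi$. The matrices $e^{-\jmath\psi}\Zp$ and $e^{-\jmath\psi}\Zz$ are inverses of grounded Laplacians, and so are nonnegative. Let the load at bus $i$ be
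\begin{equation}\label{eq:heavy}
e^{\jmath\psi}(p_i+q_i,\ p_i,\ p_i),\qquad p_i,q_i\ge0 .
\end{equation}
Then $e^{\jmath\psi}\bm\ell=(\mb p+\mb q/3,\mb q/3,\mb q/3)$, and \eqref{eq:seq} shows that $\mb B\ge\mb 0$. The certificate is thus exact for every topology and every size of this unbalance.

\subsection{Sequence Exchange and the $M$-Step Jacobian}

A transposed feeder is \emph{balanced} if $\sigma_{i\phi}$ does not depend on $\phi$. We then regard $\bm\sigma$ as indexed by buses. The \emph{single-phase equivalent} is
\begin{equation}\label{eq:single}
\mb V=\mb 1-\lambda\Zp(\ol{\bm\sigma}/\ol{\mb V}),
\end{equation}
and we mark its quantities by the subscript $1\phi$. Each solution of \eqref{eq:single} gives a balanced solution $\mb x=(\mb 1-\mb V,\mb 0,\mb 0)$.

\begin{prop}[Exact rate]\label{prop:swap}
At a balanced solution, with $\mb D=\lambda\diag(\ol{\bm\sigma}/\ol{\mb V}^2)$,
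\begin{equation}\label{eq:swap}
\mb K(\mb d_0,\mb d_1,\mb d_2)=(\Zp\mb D\ol{\mb d}_0,\ \Zz\mb D\ol{\mb d}_2,\ \Zp\mb D\ol{\mb d}_1).
\end{equation}
If $\Zz=\kappa\Zp$ with $\kappa\in\mathbb C$ and $|\kappa|\ge1$, then $\rho(\mb K)=\sqrt{|\kappa|}\,\rho(\mb K_{1\phi})$. In that case, with loads and voltages in symmetrical components,
\[
\|\mb J^{(M+1)}\!-\mb J^{(M)}\|_\infty=|\kappa|^{\lfloor M/2\rfloor+1}\|\mb J_{1\phi}^{(M+1)}\!-\mb J_{1\phi}^{(M)}\|_\infty .
\]
\end{prop}

A constant-power load responds to a zero-sequence voltage with a negative-sequence current, and conversely. The large zero-sequence impedance therefore acts only at every second step.

\subsection{The Loadability Gap}

When all impedances have one angle, the layer cannot lose attractivity before the operating branch ends. This holds for arbitrary unbalance and injections.

\begin{lemma}[Self-adjointness]\label{lem:adj}
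Let $\mb R=e^{\jmath\psi}\mb X$ with $\mb X$ real, symmetric, and positive definite. At any solution, $\rho(\mb K)$ is an eigenvalue of $\mb K$. It equals the operator norm of $\mb K$ for the norm $\|\mb X^{-1/2}\cdot\|_2$, namely
\[
\rho(\mb K)=\bigl\|\mb X^{1/2}\diag(\lambda\ol{\bm\sigma}/\ol{\mb v}^2)\mb X^{1/2}\bigr\|_2 .
\]
Moreover, $\rho(\mb K)<1$ on the whole operating branch.
\end{lemma}

\begin{assumption}\label{as:bal}
The feeder is balanced, and $\sigma_i\ne0$ at every bus. Moreover, $\Zp=e^{\jmath\psi}\Xp$ and $\Zz=e^{\jmath\psi}\Xz$, where $\Xp$ and $\Xz$ are real, symmetric, and positive definite, and
\[
\kappa_{\min}\Xp\preceq\Xz\preceq\kappa_{\max}\Xp,\qquad \kappa_{\min}>1 .
\]
\end{assumption}

\noindent Unloaded buses are removed by passing to principal submatrices. The matrix inequalities hold in every switch configuration if each line has its impedance ratio in $[\kappa_{\min},\kappa_{\max}]$.

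Put $\mb p=e^{\jmath\psi}\ol{\bm\sigma}$. We call the feeder \emph{aligned} if $\mb p$, $\Xp$, and $\Xz$ have positive entries. Resistive lines with unity-power-factor loads below a single feeder head are an example. Let $\lone$ and $\lthree$ be the loadabilities of \eqref{eq:single} and of the three-phase feeder. Along the operating branch of \eqref{eq:single}, define
\begin{align*}
\mb g&=\lambda\mb p/\ol{\mb V}^2,\\
\mb W&=(\Xz)^{1/2}\diag(\mb g)(\Xp)^{1/2},
\end{align*}
and set $\theta(\kappa)=4\sqrt\kappa/(1+\sqrt\kappa)^2$.

\begin{theorem}[Loadability gap]\label{thm:gap}
Suppose Assumption~\ref{as:bal} holds.
\begin{enumerate}
\item[(i)] The value $\lthree$ is finite, it is the first $\lambda$ at which $\|\mb W\|_2=1$, and $\lthree<\lone$.
\item[(ii)] If the feeder is aligned, then, with $\rho_0=\rho(\Xp\diag(\mb p))$,
\[
\theta(\kappa_{\max})\,\lone\ \le\ \lthree\ \le\ \theta(\kappa_{\min})/(4\rho_0).
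\]
Both bounds are attained by a single line.
\item[(iii)] If the feeder is aligned, and $\mb K$ at the operating solution is a contraction in some weighted $\ell_\infty$ norm on the phase voltages, then $\lambda<\theta(\kappa_{\min}^2)/(4\rho_0)$.
\end{enumerate}
\end{theorem}

Consider any fixed aligned network with $\Xz=\kappa\Xp$ and $\kappa\to\infty$. Per-phase contraction arguments stop at loadings of order $1/\kappa$, even when centered at the true solution. Condition \eqref{eq:cert} reaches $\lthree$, which is of order $1/\sqrt\kappa$.

\subsection{Collapse Under Small Unbalance}

The balanced solution continues smoothly through $\lthree$, so the singularity there might seem harmless. Theorem~\ref{thm:exact} already shows otherwise. On an aligned feeder, add any load $\mb q\ge\mb 0$, $\mb q\neq\mb 0$, to one phase as in \eqref{eq:heavy}. This increases $\mb B$ entrywise, so $\lop\le\lthree$. For every $\lambda>\lthree$, the iteration then drives a voltage of that phase to zero or below. We next treat general unbalances and injections.

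Evaluate $\mb g$, $\mb V$, and $\mb W$ at $\lthree$. Choose unit vectors with $\mb W\mb u_R=\mb u_L$ and $\mb W^*\mb u_L=\mb u_R$. Put $\mb a=(\Xz)^{1/2}\mb u_L$ and $\mb b=(\Xp)^{1/2}\ol{\mb u}_R$, so that
\begin{equation}\label{eq:ab}
\mb a=\Xz(\mb g\ol{\mb b}),\quad \mb b=\Xp(\mb g\ol{\mb a}),\quad \textstyle\sum_i g_i\ol a_i\ol b_i=1 .
\end{equation}
Define
\[
\alpha=2\Re\sum_i\frac{dg_i}{d\lambda}\ol a_i\ol b_i,\qquad
c=\sum_i\Bigl(\frac{g_i\ol a_i^3}{\ol V_i}+\frac{\ol g_ib_i^3}{V_i}\Bigr).
\]

\begin{assumption}\label{as:nd}
The singular value $1$ of $\mb W$ is simple, $\alpha>0$, and $c\ne0$.
\end{assumption}

\begin{lemma}\label{lem:nd}
Under Assumption~\ref{as:bal}, Assumption~\ref{as:nd} holds for every aligned feeder, and for a single line with any power factor.
\end{lemma}

We perturb the feeder in two ways. On phase $\phi$ we replace $p_i$ by $p_i+\epsilon q_{i\phi}$, with arbitrary $q_{i\phi}\in\mathbb C$. We also replace $\Zz$ by $e^{\jmath\delta}\Zz$, which allows the two sequence angles to differ. To leading order, the unbalance acts through the number
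\[
\chi=\frac{\lthree}{3}\sum_{i,\phi}\Bigl(\frac{\ol a_iq_{i\phi}}{\ol V_i}+\frac{b_i\ol q_{i\phi}}{V_i}\Bigr)\omega^{-\phi}.
\]

\begin{theorem}[Square-root collapse]\label{thm:fold}
Suppose Assumptions~\ref{as:bal} and~\ref{as:nd} hold, and $\ol c\chi^3\notin(-\infty,0]$. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and $|\delta|\le\epsilon_0\sqrt\epsilon$, the operating branch ends in a nondegenerate saddle-node at
\[
\lop=\lthree-\frac2\alpha\sqrt{\frac{|c\chi|}{\Delta}}\,\sqrt\epsilon+O(\epsilon+|\delta|).
\]
Here $\Delta\in[1,3)$ is the modulus of the point of the deltoid $\{2e^{\jmath\vartheta}-e^{-2\jmath\vartheta}\}$ with argument $\arg\chi-\frac13\arg c$.
\end{theorem}

The map $\mb q\mapsto\chi$ is real-linear and onto $\mathbb C$, so only three half-hyperplanes of unbalances are excluded. For all others, the point of voltage collapse tends to $\lthree<\lone$ as $\epsilon\to0$.

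Solutions off the operating branch do survive beyond $\lthree$. On an aligned single line none of them is attracting, however the load is divided among the phases.

\begin{prop}\label{prop:line}
Consider one line with $Z^{\mathrm p}=e^{\jmath\psi}$, $Z^{\mathrm z}=\kappa e^{\jmath\psi}$, $\kappa\ge1$, and $\sigma_\phi=e^{\jmath\psi}p_\phi$ with $p_\phi\ge0$. If some solution has $\rho(\mb K)\le1$, then $\frac\lambda3\sum_\phi p_\phi\le\theta(\kappa)/4$.
\end{prop}

\section{Examples and Comparisons}

\subsection{Certified Loading on a Single Line}

Take $Z^{\mathrm p}=1$, $Z^{\mathrm z}=\kappa$, and balanced unit loads. A standard four-wire overhead line has sequence impedances of about $0.306+0.627\jmath$ and $0.774+1.937\jmath$ ohms per mile~\cite{kersting}. Thus $\kappa=3$ is typical, and the two angles differ by about $4^\circ$.

\begin{table}[t]
\caption{Limits on $\lambda$ for a balanced single line.}
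\label{tab:cmp}
\centering\scriptsize
\begin{tabular}{lccc}
\toprule
Criterion & Limit & $\kappa=3$ & $\kappa=9$\\
\midrule
No-load contraction \cite{wang,bernstein} & $1/(4\kappa)$ & 0.083 & 0.028\\
Cui--Sun \cite[Thm.~3.1]{cui} & $1/(1+\sqrt\kappa)^2$ & 0.134 & 0.063\\
Cap on per-phase contraction & $\kappa/(1+\kappa)^2$ & 0.188 & 0.090\\
Condition \eqref{eq:cert} (exact) & $\sqrt\kappa/(1+\sqrt\kappa)^2$ & 0.232 & 0.188\\
Single-phase equivalent & $1/4$ & 0.250 & 0.250\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cmp} lists the limits, all in closed form. In the notation of~\cite{cui}, this line has $\xi=\kappa\lambda$ and $\eta=\lambda$, and their condition reduces to $\sqrt\xi+\sqrt\eta<1$. The third and fourth rows follow from Theorems~\ref{thm:exact} and~\ref{thm:gap}.

The gain persists under substantial unbalance. For $\kappa=3$ and loads $(1.3,1,1)$, the first two criteria stop at $0.071$ and $0.104$. For $\mb y=(0.22,0.14,0.06)$ we have $|\mb B|\mb h(\mb y)\approx(1.500,0.958,0.422)$, so \eqref{eq:cert} certifies $\lambda=0.14$. We do not claim that \eqref{eq:cert} dominates~\cite{cui} on every feeder, since it discards the arguments of the entries of $\mb B$.

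\subsection{Power Factor and the $L$-Index}

On the same line let $p=e^{\jmath\tau}$ and $r=\lambda/|V|^2$. Equation \eqref{eq:single} gives
\begin{equation}\label{eq:line}
1/V=1+re^{\jmath\tau},\qquad \lambda=r/(1+2r\cos\tau+r^2),
\end{equation}
and its operating branch is $0\le r<1$. The three-phase limit is $r=1/\sqrt\kappa$. For $\kappa=3$, the ratio $\lthree/\lone$ falls from $0.928$ at $\tau=0$ to $0.866$ at $\tau=\pi/2$. For $\tau=0$ and loads $(1+\epsilon,1,1)$, Theorem~\ref{thm:fold} gives $\lop/\lthree\approx1-0.37\sqrt\epsilon$.

For constant-power loads, the polyphase $L$-index is $\max|1-w_{i\phi}/v_{i\phi}|$, and the value $1$ is taken to mark the stability boundary~\cite{kettner}. By \eqref{eq:line}, its value at collapse on this line tends to $1/\sqrt\kappa$ as $\epsilon\to0$. For $\kappa=3$ this is $0.58$.

\subsection{Alternation of the $M$-Step Error}

At light loading, the error \eqref{eq:err} is $\mb J^{(M+1)}-\mb J^{(M)}$ to leading order. Proposition~\ref{prop:swap} then predicts a weak reduction from odd to even $M$ and a strong one from even to odd $M$. This is the order observed in~\cite[Table~III]{nguyen}. Those feeders are unbalanced, so the agreement is qualitative evidence and not a consequence of the proposition.

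\section{Conclusion}

In symmetrical components, the fixed-point power flow has a monotone majorant, and the resulting certificate is exact on a class of three-phase feeders. The exchange of zero and negative sequences determines the rate of the $M$-step Jacobian. It also causes a collapse that the single-phase equivalent cannot detect.

The results concern wye-connected constant-power loads. For $\kappa=3$ the aligned line collapses near $0.63$ p.u., so the gap affects stability margins rather than normal operation. The rate formula holds at every loading. Theorem~\ref{thm:fold} requires the angle mismatch to be small relative to $\sqrt\epsilon$. For a fixed small $\delta\ne0$ and exact balance, \eqref{eq:swap} shows that the solution stays regular at $\lthree$, although $\rho(\mb K)$ still reaches one there. Whether Proposition~\ref{prop:line} extends to all aligned networks remains open.

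\appendix

\subsection{Proofs of Theorems~\ref{thm:cert} and~\ref{thm:exact}}

If $|\mb x|\in\mathcal D$, then $\mb h(\mb x)$ is the sum of all convolution powers of $\mb x$, taken within each cell. Hence
\begin{equation}\label{eq:maj}
|\mb h(\mb x)|\le\mb h(|\mb x|),\qquad |\mb h'(\mb x)|\le\mb h'(|\mb x|),
\end{equation}
and $\mb h$ and $\mb h'$ are nonnegative and nondecreasing on $\mathcal D$.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By monotonicity, $\bm\Phi^{\circ t}(\mb 0)$ increases to a fixed point $\mb y_\star\le\bm\Phi(\mb y)<\mb y$. Put $\mb u=\mb y-\mb y_\star>\mb 0$. Since $\bm\Phi'$ is nondecreasing,
\[
\mb H\mb u\le\bm\Phi(\mb y)-\bm\Phi(\mb y_\star)<\mb u .
\]
Thus $\mb H$ has operator norm $\gamma<1$ for the norm $\|\mb d/\mb u\|_\infty$.

By \eqref{eq:maj}, at every loading in $[0,\lambda]$ the map $\mb T$ sends the closed convex set $\{|\mb x|\le\mb y_\star\}$ into itself. On this set $|\mb K\mb d|\le\mb H|\mb d|$, so $\mb T$ is a $\gamma$-contraction. Its fixed point attracts $\mb 0$, is regular, depends continuously on the loading, and equals $\mb 0$ at zero load. These fixed points therefore lie on the operating branch. The implicit function theorem extends the branch beyond $\lambda$.
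\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The loadings that satisfy \eqref{eq:cert} form an interval $[0,\Lambda)$, and $0<\Lambda\le\lop$ by Theorem~\ref{thm:cert}. Since $\mb T=\bm\Phi$ on $\mathcal D$, the operating solution equals $\mb y_\star$ for $\lambda<\Lambda$.

Suppose $\Lambda<\lop$, and let $\mb x$ be the operating solution at $\Lambda$. By continuity, $\mb x\ge\mb 0$ and its cell sums are at most $1$. The sum over cell $i$ is $1-v_{i0}/w_{i0}\neq1$, so $\mb x\in\mathcal D$. Again by continuity, $\mb H=\bm\Phi'(\mb x)\ge\mb 0$ has $\rho(\mb H)\le1$. If equality held, a real Perron vector of $\mb H$ would be fixed by $\mb K$, contradicting regularity. Hence $\mb u=(\mb I-\mb H)^{-1}\mb 1>\mb 0$, and for small $t>0$,
\[
\bm\Phi(\mb x+t\mb u)=\mb x+t\mb u-t\mb 1+O(t^2)<\mb x+t\mb u .
\]
So \eqref{eq:cert} holds at $\Lambda$, a contradiction.

For the second claim, suppose that all iterates stay in $\mathcal D$. They increase to a limit $\mb y\ge\lambda\mb B\mb h(\mb 0)>\mb 0$. Since $\mb B$ has no zero column, $\mb h$ is bounded along the iterates. The sum of $\mb h(\mb x)$ over cell $i$ is $(1-\sum_kx_{ik})^{-1}$, so $\mb y\in\mathcal D$ and $\bm\Phi(\mb y)=\mb y$. Then $\mb y$ satisfies \eqref{eq:cert} at every smaller loading, which gives $\lambda\le\lop$. Thus, for $\lambda>\lop$, some iterate has a cell sum of at least $1$, that is, $v_{i0}/w_{i0}\le0$.
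\end{proof}

\subsection{Proofs of Proposition~\ref{prop:swap} and Lemma~\ref{lem:adj}}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
At each bus put $V=1-x_0$ and expand $(V-x_1\omega^\phi-x_2\omega^{2\phi})^{-1}$. Up to cubic terms in $(x_1,x_2)$,
\begin{equation}\label{eq:hexp}
\begin{gathered}
h_0=\frac1V+\frac{2x_1x_2}{V^3},\\
h_1=\frac{x_1}{V^2}+\frac{x_2^2}{V^3},\qquad h_2=\frac{x_2}{V^2}+\frac{x_1^2}{V^3}.
\end{gathered}
\end{equation}
Balanced loads have $\bm\ell=(\ol{\bm\sigma},\mb 0,\mb 0)$, so \eqref{eq:seq} gives \eqref{eq:swap}.

Now let $\Zz=\kappa\Zp$. The map $\mb K^2$ is complex-linear and block diagonal, with blocks $\mb K_{1\phi}^2$, $\kappa\mb K_{1\phi}^2$, and $\ol\kappa\mb K_{1\phi}^2$. This gives the spectral radius. By \eqref{eq:seq}, $\mb J^{(1)}$ is block diagonal, and its blocks are $\mb J^{(1)}_{1\phi}$ multiplied by $1$, $\kappa$, and $1$. Hence $\mb J^{(M+1)}-\mb J^{(M)}=\mb K^M\mb J^{(1)}$ permutes the three blocks and acts on each as a scalar multiple of $\mb K_{1\phi}^M\mb J_{1\phi}^{(1)}$. The scalars have moduli $1$, $|\kappa|^{\lfloor M/2\rfloor+1}$, and $|\kappa|^{\lceil M/2\rceil}$, of which the second is the largest.
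\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
Write $\mb K\mb d=\mb X(\mb g\ol{\mb d})$, where here $\mb g=\lambda e^{\jmath\psi}\ol{\bm\sigma}/\ol{\mb v}^2$. For the real inner product $\langle\mb d',\mb d\rangle=\Re\,\mb d'^*\mb X^{-1}\mb d$, the form $\langle\mb d',\mb K\mb d\rangle=\Re\sum_n g_n\ol d_n\ol{d'_n}$ is symmetric. So $\mb K$ is self-adjoint, and $\rho(\mb K)$ equals its norm, which is the stated matrix norm. Since $\mb K(\jmath\mb d)=-\jmath\mb K\mb d$, the spectrum is symmetric about zero, and $\rho(\mb K)$ is an eigenvalue. On the operating branch, $\rho(\mb K)$ is continuous, starts at $0$, and never equals $1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gap} and Lemma~\ref{lem:nd}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) Put $r=\rho(\mb K_{1\phi})$. Lemma~\ref{lem:adj} gives
\[
r=\|(\Xp)^{1/2}\diag(\mb g)(\Xp)^{1/2}\|_2<1
\]
on $[0,\lone)$. By Assumption~\ref{as:bal},
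\begin{equation}\label{eq:sand}
\sqrt{\kappa_{\min}}\,r\le\|\mb W\|_2\le\sqrt{\kappa_{\max}}\,r .
\end{equation}
By \eqref{eq:swap}, the last two blocks of $\mb K^2$ are similar to $\mb W\mb W^*$ and $\mb W^\top\ol{\mb W}$. Hence $\rho(\mb K)=\|\mb W\|_2$. Lemma~\ref{lem:adj} also applies to the three-phase feeder. So the balanced solution is regular while $\|\mb W\|_2<1$, and singular when $\|\mb W\|_2=1$. It remains to show that the value $1$ is reached before $\lone$.

Otherwise $r\le\kappa_{\min}^{-1/2}<1$ on $[0,\lone)$, and so $\mb g$ is bounded. Equation \eqref{eq:single} reads $(\mb I+\mb K_{1\phi})\mb V=\mb 1$, so $\mb V$ is bounded by Lemma~\ref{lem:adj}. The identity $\lambda|p_i|=|g_i||V_i|^2$ shows that $\lone<\infty$, and that each $|V_i|$ stays away from zero as $\lambda\to\lone$. A limit point of $\mb V$ is then a solution at $\lone$ with $r<1$, hence regular. The implicit function theorem extends the operating branch of \eqref{eq:single} beyond $\lone$, a contradiction.

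(ii) Equation \eqref{eq:single} now has real coefficients. By uniqueness and continuity, $\mb V>\mb 0$ on its operating branch, so $\mb g>\mb 0$ for $\lambda>0$. The matrix $\mb S=\diag(\mb g)^{1/2}\Xp\diag(\mb g)^{1/2}$ is symmetric and entrywise positive, with $\rho(\mb S)=r$. Let $\mb e>\mb 0$ be its unit Perron vector.

Let a dot denote $\lambda\,d/d\lambda$, and put $\bm\eta=-\dot{\mb V}/\mb V$ and $\bm\nu=\mb g^{1/2}\mb V$. Differentiating \eqref{eq:single} gives $\bm\nu\bm\eta=\mb S(\bm\nu+\bm\nu\bm\eta)$. Therefore
\begin{equation}\label{eq:gdot}
\frac{\dot{\mb g}}{\mb g}=\mb 1+2\bm\eta=\frac{\mb N\bm\nu}{\bm\nu},\qquad \mb N\coloneqq\mb I+2\sum_{m\ge1}\mb S^m .
\end{equation}
The matrix $\mb N$ is symmetric and nonnegative. Using $\dot r=\mb e^\top\dot{\mb S}\mb e$ and the inequality of arithmetic and geometric means,
\begin{align*}
\frac{\dot r}{r}&=\sum_ie_i^2\frac{\dot g_i}{g_i}
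=\frac12\sum_{i,j}N_{ij}\Bigl(e_i^2\frac{\nu_j}{\nu_i}+e_j^2\frac{\nu_i}{\nu_j}\Bigr)\\
&\ge\mb e^\top\mb N\mb e=\frac{1+r}{1-r}.
\end{align*}
Let $\varphi(r)=4r/(1+r)^2$, which is increasing and at most $1$ on $[0,1]$. Since $r\varphi'/\varphi=(1-r)/(1+r)$, the ratio $\varphi(r)/\lambda$ is nondecreasing on $(0,\lone)$. It tends to $4\rho_0$ as $\lambda\to0$. Hence
\begin{equation}\label{eq:koebe}
4\rho_0\le\varphi(r)/\lambda\le1/\lone .
\end{equation}
At $\lthree$, \eqref{eq:sand} gives $\kappa_{\max}^{-1/2}\le r\le\kappa_{\min}^{-1/2}$. As $\varphi(\kappa^{-1/2})=\theta(\kappa)$, both bounds follow. For a single line, \eqref{eq:line} with $\tau=0$ gives equality throughout.

(iii) Write $\mb R=e^{\jmath\psi}\mb X$ and $\bm\Gamma=\diag(\mb g)\otimes\mb I_3$. In phase coordinates, a weighted $\ell_\infty$ norm of $\mb K$ equals the same norm of $|\mb X|\bm\Gamma$. It is therefore at least
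\[
\rho(|\mb X|\bm\Gamma)\ge\rho(\mb X\bm\Gamma)\ge\rho(\Xz\diag(\mb g))\ge\kappa_{\min}r .
\]
Contraction forces $r<1/\kappa_{\min}$. Then \eqref{eq:koebe} gives $4\rho_0\lambda<\varphi(1/\kappa_{\min})=\theta(\kappa_{\min}^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nd}]
For an aligned feeder, $\mb W\mb W^*$ is similar to the entrywise positive matrix $\Xz\diag(\mb g)\Xp\diag(\mb g)$, which fixes $\mb a$. By the Perron--Frobenius theorem, the singular value $1$ is simple and we may take $\mb a,\mb b>\mb 0$. Then $c>0$, and $\alpha>0$ by \eqref{eq:gdot}. Another choice of singular vectors leaves $\alpha$, $|c|$, and $\ol c\chi^3$ unchanged.

For a single line, $W$ is a scalar, and $\alpha=2\,d|W|/d\lambda=2\sqrt\kappa\,dr/d\lambda>0$ by \eqref{eq:line}. Since $|a|=\sqrt\kappa\,|b|$, the two terms of $c$ have different moduli, so $c\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fold}}

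We first describe the map that governs the limit $\epsilon\to0$.

\begin{lemma}\label{lem:deltoid}
Let $\zeta^3\notin(-\infty,0]$, and consider the equation
\[
\Psi(u)\coloneqq2u-\ol u^2=\zeta/m^2,\qquad m>0 .
\]
The ray through $\zeta$ meets the deltoid $\{\Psi(e^{\jmath\vartheta})\}$ once, at a modulus $\Delta\in[1,3)$. For $m>m_*\coloneqq\sqrt{|\zeta|/\Delta}$ there is exactly one solution with $|u|<1$. These solutions are regular, and they form an arc that tends to $0$ as $m\to\infty$ and ends in a nondegenerate saddle-node at $m_*$.
\end{lemma}

\begin{proof}
Distinct points of the closed unit disc satisfy $|u^2-u'^2|<2|u-u'|$. So $\Psi$ maps the disc homeomorphically onto the region bounded by the deltoid. Its Jacobian determinant is $4(1-|u|^2)$. On the unit circle, $|\Psi|^2=5-4\cos3\vartheta$ and
\[
\frac{d}{d\vartheta}\arg\Psi=\frac{2+2\cos3\vartheta}{|\Psi|^2}\ge0 .
\]
This derivative vanishes only at the three cusps, where $\Psi^3=-27$. Thus the ray meets the deltoid once, at a point with $\cos(3\vartheta/2)\ne0$.

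At $u=e^{\jmath\vartheta}$, the kernel of $D\Psi$ is spanned by $d=e^{-\jmath\vartheta/2}$, and the functional $\Re(e^{\jmath\vartheta/2}\,\cdot)$ annihilates its range. This functional equals $-2\cos(3\vartheta/2)$ on $D^2\Psi(d,d)=-2e^{\jmath\vartheta}$. It equals $\cos(3\vartheta/2)$ on $\Psi(u)$, which is a nonzero real multiple of the derivative of the equation in $m$. Both values are nonzero, and these are the two saddle-node conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
\emph{Step 1: reduction.} At the balanced solution at $\lthree$, \eqref{eq:swap}, the bound $r<1$, and Assumption~\ref{as:nd} give
\[
\ker(\mb I-\mb K)=\{\mb n(\xi)\coloneqq(\mb 0,\xi\mb a,\ol\xi\mb b):\ \xi\in\mathbb C\}.
\]
Define the real-linear map
\[
\pi(\mb d)=\mb a^*(\Xz)^{-1}\mb d_1+\mb b^\top(\Xp)^{-1}\ol{\mb d}_2 .
\]
By \eqref{eq:ab}, $\pi(\mb K\mb d)=\pi(\mb d)$ and $\pi(\mb n(\xi))=2\xi$. So $\ker\pi$ is the range of $\mb I-\mb K$ and is complementary to its kernel.

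Put $\mu=\lthree-\lambda$ and write
\[
\mb x=(\mb 1-\mb V(\lambda),\mb 0,\mb 0)+\mb n(\xi)+\mb d,\qquad\mb d\in\ker\pi .
\]
The implicit function theorem solves the $\ker\pi$ component of $\mb x=\mb T(\mb x)$ for $\mb d$, as a real-analytic function of $(\xi,\mu,\delta,\epsilon)$. The remaining equation is $f\coloneqq\pi(\mb x-\mb T(\mb x))=0$. This Lyapunov--Schmidt reduction preserves nearby solutions, their regularity, and nondegenerate saddle-nodes.

Give $\xi$, $\mu$, and $\delta$ weight one, and give $\epsilon$ weight two. When $\epsilon=0$, the balanced vector is a solution for all $\mu$ and $\delta$. Thus $\mb d$ and $f$ vanish when $\xi=\epsilon=0$. Since $\mb n(\xi)$ lies in the kernel, every Taylor term of $\mb d$ has weight at least two. Since $\pi(\mb I-\mb K)=0$, the vector $\mb d$ contributes to $f$ only at weight three and higher. Substituting \eqref{eq:hexp} into \eqref{eq:seq} gives, up to terms of weight three,
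\[
\pi(\mb T)=2\xi\,\Re\sum_ig_i(\lambda)\ol a_i\ol b_i+\jmath\delta\xi+c\,\ol\xi^2+\epsilon\chi .
\]
Therefore
\begin{equation}\label{eq:red}
f=(\alpha\mu-\jmath\delta)\xi-c\,\ol\xi^2-\epsilon\chi+E ,
\end{equation}
where $E$ is analytic, has only terms of weight at least three, and vanishes when $\xi=\epsilon=0$.

\emph{Step 2: following the operating branch.} Put $t=\sqrt\epsilon$ and assume $|\delta|\le t$. Consider $m_0t\le\mu\le\mu_0$ and the disc $|\xi|\le\alpha\mu/(8|c|)$. If the constant $m_0$ is large and the constant $\mu_0$ is small, then \eqref{eq:red} gives, on this disc,
\begin{align*}
\|D_\xi f-\alpha\mu I\|&\le\tfrac14\alpha\mu+t+O(\mu^2)\le\tfrac12\alpha\mu,\\
\bigl|f|_{\xi=0}\bigr|&=O(t^2)\le\alpha^2\mu^2/(16|c|).
\end{align*}
So $\xi\mapsto\xi-f/(\alpha\mu)$ is a $\frac12$-contraction of the disc into itself. Hence $f$ has a unique zero in the disc, which is regular and continuous in $\mu$.

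The balanced solution is regular on the compact interval $[0,\lthree-\mu_0]$. For small $t$, the perturbed operating branch therefore exists on this interval, and it tends to the balanced one as $t\to0$. So it agrees with the zero just found at $\mu=\mu_0$, and hence down to $\mu=m_0t$.

\emph{Step 3: the saddle-node.} Choose $\beta$ with $\beta^3=c/|c|$. Substitute $\mu=tm$ and $\xi=\alpha\mu\beta u/(2|c|)$. By \eqref{eq:red}, the equation $f=0$ becomes
\[
\Psi(u)=\frac{\zeta}{m^2}+O\Bigl(t+\frac{|\delta|}{t}\Bigr),\qquad \zeta=\frac{4|c|\ol\beta\chi}{\alpha^2}.
\]
For bounded $u$ and for $m$ in a compact subset of $(0,\infty)$, the error is analytic in $(u,m,t,\delta/t)$ and vanishes at $(t,\delta/t)=(0,0)$. The number $\zeta^3$ is a positive multiple of $\ol c\chi^3$, so Lemma~\ref{lem:deltoid} applies.

The disc of Step~2 is $|u|\le\frac14$. Enlarge $m_0$ so that the arc of the lemma has $|u|<\frac14$ at $m_0$. A compact arc of regular zeros that ends in a nondegenerate saddle-node persists under small analytic perturbations. This follows from the implicit function theorem, applied along the arc and to the equation augmented by its Jacobian determinant. The saddle-node moves to $m=m_*+O(t+|\delta|/t)$. By the uniqueness in Step~2, the perturbed arc continues the operating branch. Thus $\lop=\lthree-m_*t+O(t^2+|\delta|)$, where $m_*=\frac2\alpha\sqrt{|c\chi|/\Delta}$.
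\end{proof}

\subsection{Proof of Proposition~\ref{prop:line}}

\begin{proof}
Here $\mb X=\mb I_3+(\kappa-1)\bm\Pi\succeq\mb I_3$ and $\mb v=\mb w-\mb X\mb i$, where $\mb i=\lambda\mb p/\ol{\mb v}$. Let $P$, $A$, and $Q$ be the averages over the phases of $\lambda p_\phi$, $|i_\phi|$, and $\lambda p_\phi/|v_\phi|^2$. We may assume $A>0$. With $\mb u=\ol{\mb v}^2/|\mb v|^2$, Lemma~\ref{lem:adj} gives
\begin{align*}
3Q&=\mb 1^\top\diag(\lambda\mb p/\ol{\mb v}^2)\mb u\\
&\le\|\mb X^{-1/2}\mb 1\|_2\,\|\mb X^{-1/2}\mb u\|_2\le3/\sqrt\kappa .
\end{align*}
The power balance $3P=\mb i^*\mb w-\mb i^*\mb X\mb i$ gives $P\le A-A^2$. By the Cauchy--Schwarz inequality, $A^2\le PQ\le(A-A^2)/\sqrt\kappa$. Hence $A\le1/(1+\sqrt\kappa)\le\frac12$, and so $P\le A-A^2\le\sqrt\kappa/(1+\sqrt\kappa)^2$.
\end{proof}

\end{document}
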